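# Moving Marginals to Bound the Risk of Elastic Monge Map Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport map on $\mathbb R^d$ can be estimated from $n$ samples by running Sinkhorn's algorithm and differentiating a dual potential. For elastic costs, this gives the MBO estimator. The main theorem of Klein et al. (2023) states that, for subspace elastic costs and regularization $\varepsilon\asymp n^{-1/(d+4)}$, its squared $L^2$ risk is $O(n^{-2/(d+4)})$. The proof there is a reduction to the long analysis of Pooladian and Niles-Weed (2021). We make two contributions. *(i)* We show that the theorem is false as printed: with that $\varepsilon$, it fails for the uniform measure on a cube. *(ii)* We give a short proof of one inequality that yields the announced rate, with no logarithmic loss, in two corrected forms. The rate holds under the original hypotheses for every $\varepsilon\lesssim n^{-2/(d+4)}$. It also holds for the original $\varepsilon$ when the lower bound on the target density is replaced by finite Fisher information.

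## 1 Introduction

Many applications of optimal transport (OT) require a map that can be evaluated at new points, although the source and target measures are only known through samples. Entropic regularization supplies such a map in closed form. Cuturi et al. (2023) extended this construction to *elastic* costs, which add a regularizer to the squared distance, and obtained the MBO estimator. Klein et al. (2023, Theorem 1) state a rate of convergence for it when the regularizer favors displacements in a subspace. That theorem is our subject.

**Difficulties in the analysis of entropic maps.** Klein et al. change variables linearly and then invoke Pooladian and Niles-Weed (2021, Theorem 3), where all the work lies. That proof controls several empirical processes whose size grows as $\varepsilon\to0$. Kato and Wang (2026) recently separated sampling from regularization, building on stability bounds for unregularized OT (Manole et al., 2021; Balakrishnan and Manole, 2025). Their result requires a doubling source measure with convex support. Its regularization error is of order $\varepsilon$, whereas the theorem above calls for $\varepsilon^2$.

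**Conditional means govern the entropic cost.** Our main observation concerns a coupling whose marginals are moved by a Wasserstein distance $w$. Its suitably centered entropic cost grows by at most $w$ times the error of its *conditional means*, plus $O(w^2)$. This error is the quantity we want to bound, and its square is in turn controlled by the cost. Together, the two inequalities bound the error at the sample points deterministically. Convexity of the estimated potential then carries the bound to the population.

**Contributions.**

- In §3 we give a counterexample to the theorem as printed, and identify the factor that was lost in its derivation.
- In §4 we state a risk bound valid for all $\varepsilon$. It gives the announced rate with either the original hypotheses or the original $\varepsilon$, on an arbitrary compact support.
- In Appendix A we prove this bound from four short lemmas. Three involve no sampling, and the remaining one does not involve $\varepsilon$. No earlier convergence rate or expansion for entropic OT is assumed.

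## 2 Background: Subspace Costs and Their Map Estimator

**Cost and true map.** Fix $A\in\mathbb R^{p\times d}$ and $\gamma\ge0$. Let $A^\perp$ be the orthogonal projector onto $\ker A$, and let $\tau(z)=\frac12|A^\perp z|^2$. The subspace elastic cost is
$$h(z)=\tfrac12|z|^2+\gamma\tau(z)=\tfrac12|Wz|^2,\qquad W=(I_d+\gamma A^\perp)^{1/2}.$$
We work under the following hypothesis.

> **(H)** The measure $\mu$ has compact support and a bounded density. The target is $\nu=T^\star_\sharp\mu$, where $T^\star=W^{-1}\circ\nabla\varphi\circ W$. The function $\varphi:\mathbb R^d\to\mathbb R$ is $M$-smooth and $m$-strongly convex, and $(\nabla\varphi)^{-1}$ is $C^3$.

These are the assumptions of Klein et al., except that they also require the density of $\nu$ to be bounded below on its support. By the inverse function theorem, both $\varphi$ and its conjugate $\varphi^*$ are $C^4$.

**The estimator.** Let $\mu_n,\nu_n$ be the empirical measures of i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. Let $\hat\pi$ minimize
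$$\int h(x-y)\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu_n\otimes\nu_n)$$
over the set of couplings $\Pi(\mu_n,\nu_n)$. Under $\hat\pi$, the conditional probability of $Y_j$ given $X_i$ is $\mathbf p_j(X_i)$. Here $\mathbf p_j(x)\propto\exp\big((g_j-h(x-Y_j))/\varepsilon\big)$ is normalized to sum to one, and $g$ is the optimal dual vector.

**Definition 1** (MBO estimator; Cuturi et al., 2023). For $x\in\mathbb R^d$,
$$\hat T_\varepsilon(x)=x-\operatorname{prox}_{\gamma\tau}\Big(\sum_j\mathbf p_j(x)\nabla h(x-Y_j)\Big).$$

Since $\nabla h(z)=W^2z$ and $\operatorname{prox}_{\gamma\tau}=W^{-2}$, this simplifies to
$$\hat T_\varepsilon(x)=\sum_j\mathbf p_j(x)\,Y_j.\tag{1}$$

**Notation.** We identify a measure with its density when it has one. The Fisher information is $\mathcal I(\rho)=\int_{\{\rho>0\}}|\nabla\rho|^2/\rho$ if $\rho$ has an integrable weak gradient on all of $\mathbb R^d$, and $+\infty$ otherwise. We write $\mathsf W_2$ for the Wasserstein distance. The constants $c,C>0$, and those hidden in $\lesssim$, depend only on $d,A,\gamma,\varphi$ and on bounds for the support and density of $\mu$.

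## 3 On the Choice of Regularization Strength

Near a boundary, the average (1) sees data on one side only. This forces an error of size $\sqrt\varepsilon$ in a layer of width $\sqrt\varepsilon$.

**Proposition 1.** *Let $\gamma=0$, let $\mu=\nu$ be uniform on $[0,1]^d$, and let $T^\star=\mathrm{Id}$. There is an absolute constant $c>0$ such that, for every sample and every $\varepsilon\le1/25$,*
$$\|\hat T_\varepsilon-T^\star\|^2_{L^2(\mu)}\ge c\,\varepsilon^{3/2}.$$

*Proof.* Fix $x_2,\dots,x_d$, and let $\sqrt\varepsilon\,\xi(t)$ be the first coordinate of $\hat T_\varepsilon(\sqrt\varepsilon\,t,x_2,\dots,x_d)$. By (1), $\xi=F'/F$, where $F(t)=\sum_jc_je^{ty_j}$ with $c_j>0$ and $y_j=Y_{j,1}/\sqrt\varepsilon\ge0$. So $\xi$ is nonnegative and nondecreasing.

Cauchy–Schwarz gives $F'(2)^2\le F'(0)F'(4)$. Since $F(0)\le F(2)$ and $F(4)\le e^{2\xi(4)}F(2)$, it follows that
$$\xi(2)^2\le\xi(0)\,\xi(4)\,e^{2\xi(4)}.$$
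Therefore $\xi(2)\le1$, or $\xi(4)\ge5$, or $\xi(0)\ge\theta:=e^{-10}/5$. Using monotonicity on $[1,2]$, $[4,5]$ or $[0,\theta]$ respectively, we get $\int_0^5(\xi(t)-t)^2dt\ge\theta^3/3$. Rescale and integrate over $x_2,\dots,x_d$. ∎

This example meets every hypothesis of Klein et al. (2023, Theorem 1). With $\varepsilon\asymp n^{-1/(d+4)}$, its risk is at least of order $n^{-3/(2d+8)}$, which is not $O(n^{-2/(d+4)})$.

The bound they quote from Pooladian and Niles-Weed carries an extra factor $(1+\mathcal I_0)\log n$, where $\mathcal I_0$ is the Fisher information integrated along the Wasserstein geodesic. Under (H), the change of variables (7) below shows that $\mathcal I_0$ is finite exactly when $\mathcal I(\mu)$, or equivalently $\mathcal I(\nu)$, is finite. A density bounded below on its compact support jumps to zero outside it, and has infinite Fisher information. The factor therefore cannot be absorbed into the constant.

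## 4 Risk of the MBO Estimator

### 4.1 A Bound for All Regularization Strengths

By Proposition 1, either $\varepsilon$ or the hypotheses must change. The following theorem covers both corrections (see Appendix A for the proof).

**Theorem 1.** *Assume (H). For all $n\ge1$ and $\varepsilon>0$,*
$$\mathbb E\|\hat T_\varepsilon-T^\star\|^2_{L^2(\mu)}\lesssim n^{-\frac2{d+4}}+\min\big\{\varepsilon,\ \varepsilon^2(1+\mathcal I(\mu))\big\}.\tag{2}$$
*In particular, the risk is $O(n^{-2/(d+4)})$ in each of the following cases:*

- *(a) $\varepsilon\lesssim n^{-2/(d+4)}$, with no further assumption;*
- *(b) $\varepsilon\lesssim n^{-1/(d+4)}$ and $\mathcal I(\mu)<\infty$.*

Case (a) covers every pair of measures allowed by Klein et al. Case (b) covers their choice of $\varepsilon$ whenever $\mathcal I_0$ is finite. The role of $\mathcal I(\mu)$ agrees with Mulcahy and Pal (2026), who identify the leading bias of the entropic map as $\frac\varepsilon2\nabla\log\mu$ for smooth, strongly log-concave marginals.

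### 4.2 Connection to Earlier Proofs

Pooladian and Niles-Weed (2021) treat a one-sample and a two-sample problem separately. They use a modified duality formula, a second-order bound on the entropic cost, and estimates for the normalizer, mean and tails of a Gibbs kernel. They also need the sample complexity of the entropic cost and further $\varepsilon$-dependent empirical process bounds.

We keep two of these ingredients and prove both directly.

- **The normalizer of the Gibbs kernel** (Lemma 3). The kernel comes from Pal (2019), and its use to control conditional means comes from Pooladian and Niles-Weed.
- **The second-order bound on the cost** (Lemma 4). It is due to Chizat et al. (2020) and Conforti and Tamanini (2021). Our proof is the usual verification argument of stochastic control (see Chen et al., 2016).

Lemmas 1 and 2 replace the other ingredients. Lemma 1 is a standard bracketing argument, applied to gradients of convex functions. It uses Bronshtein's covering bound, which Chizat et al. also applied to OT. The coupling in Lemma 2 is the *shadow* of Eckstein and Nutz (2022), who also combined shadows with second-order Taylor estimates (Eckstein and Nutz, 2024). What we add is that the first-order term is bounded by the map error itself.

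Kato and Wang (2026) also bound the error at the sample points first. They use block approximation, a recursive argument, and a geometric comparison of conditional tails. Under their assumptions on $\mu$ they need fewer derivatives and obtain a better sampling term, $n^{-2/d}$ for $d>4$. Their bound gives neither case (a) on general supports nor case (b).

**Conclusion.** The rate announced by Klein et al. is valid under their hypotheses, but the regularization must be smaller than they prescribe. Their prescription is valid when the Fisher information is finite. Both facts follow from one deterministic comparison of couplings, together with convexity of the estimated potential.

## A Proofs from Section 4.1

Besides the nonnegativity of KL and the data processing inequality, we use three classical facts.

- **(F1)** If two probability measures have compact support and the first has a density, their $\mathsf W_2$-optimal coupling is induced by a map from the first to the second (Brenier, 1991).
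- **(F2)** Let $N_s$ be the density of $\mathcal N(0,sI_d)$. For compactly supported probability measures $\rho,\sigma$, there are positive continuous functions $a,b$ such that $a(x)b(y)N_\varepsilon(x-y)\,\rho(dx)\sigma(dy)\in\Pi(\rho,\sigma)$. This is the solvability of the Schrödinger system (see Nutz, 2021).
- **(F3)** On a fixed cube, the convex functions with given bounds on their values and Lipschitz constants can be covered by $\exp(C\eta^{-d/2})$ sup-norm balls of radius $\eta$, for every $\eta\in(0,1]$ (Bronshtein, 1976; Guntuboyina and Sen, 2013, Theorem 3.2).

**Reduction to $W=I_d$.** Following Klein et al., replace the data by $WX_i$ and $WY_j$, and the cost by $\frac12|\cdot|^2$. The cost matrix is unchanged, so by (1) the estimator becomes $W\circ\hat T_\varepsilon\circ W^{-1}$. The true map becomes $T:=\nabla\varphi$. Since $\|W^{-1}\|\le1$, the original risk is at most the new one, and $\mathcal I(W_\sharp\mu)\le\mathcal I(\mu)$. We therefore assume $W=I_d$.

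Fix $R$ such that $\mu$ and $\nu$ are supported in the centered ball $B_R$. The risk is at most $4R^2$, so we may assume $\varepsilon\le1$. By (1),
$$\hat T_\varepsilon=\nabla\hat u,\qquad \hat u(x)=\varepsilon\log\sum_je^{(\langle x,Y_j\rangle+g_j-|Y_j|^2/2)/\varepsilon}.$$
The function $\hat u$ is differentiable, convex and $R$-Lipschitz. The first lemma uses nothing else about it.

**Lemma 1** (From sample to population).
$$\mathbb E\|\nabla\hat u-T\|^2_{L^2(\mu)}\le4\,\mathbb E\|\nabla\hat u-T\|^2_{L^2(\mu_n)}+Cn^{-\frac2{d+2}}\log(en).$$

*Proof.* Subtract a constant so that $\hat u(0)=0$, and let $\eta=n^{-2/(d+2)}$. By (F3), the class of differentiable convex $R$-Lipschitz functions vanishing at $0$ contains an $\eta$-net $\mathcal V$ for the sup norm on $[-R-1,R+1]^d$, with $\log|\mathcal V|\lesssim\eta^{-d/2}$. For $v\in\mathcal V$ and $0<t\le1$, put
$$O_{v,t}(x)=\sum_{i=1}^d\big(\partial_iv(x+te_i)-\partial_iv(x-te_i)\big),\qquad \omega_v=\min\Big\{2R,\ \inf_{0<t\le1}\Big(O_{v,t}+\frac{2d\eta}t\Big)\Big\}.$$
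If $v$ is within $\eta$ of $\hat u$, comparing difference quotients gives, for $x\in B_R$,
$$\partial_iv(x-te_i)-2\eta/t\ \le\ \partial_i\hat u(x)\ \le\ \partial_iv(x+te_i)+2\eta/t.$$
Hence $|\nabla\hat u-\nabla v|\le\omega_v$ on $B_R$. With $\ell_v=(|\nabla v-T|-\omega_v)_+^2$, this yields
$$\ell_v\le|\nabla\hat u-T|^2\le2\ell_v+8\omega_v^2.\tag{3}$$

The $i$-th summand of $O_{v,t}$ is nonnegative, and its integral over $x_i\in[-R,R]$ telescopes to at most $4Rt$. As $\mu$ has a bounded density, $\int O_{v,t}\,d\mu\lesssim t$. For $s\ge4d\eta$, Markov's inequality with $t=4d\eta/s$ gives
$$\mu(\omega_v>s)\le\mu(O_{v,t}>s/2)\lesssim\eta/s^2.$$
Bounding this probability by $1$ for smaller $s$ and integrating against $2s\,ds$ on $[0,2R]$, we get $\int\omega_v^2\,d\mu\lesssim\eta\log(e/\eta)$.

Each $\ell_v$ is nonrandom and lies in $[0,4R^2]$ on the support of $\mu$. Let $Z_v=\frac12\int\ell_v\,d\mu-\int\ell_v\,d\mu_n$. Since $e^{-z}\le1-z/2$ on $[0,1]$, independence gives $\mathbb Ee^{nZ_v/(4R^2)}\le1$. By Jensen's inequality,
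$$\mathbb E\max_{v\in\mathcal V}Z_v\le4R^2\log|\mathcal V|/n\lesssim\eta.$$
Finally, (3) gives
$$\|\nabla\hat u-T\|^2_{L^2(\mu)}\le4\|\nabla\hat u-T\|^2_{L^2(\mu_n)}+4\max_vZ_v+C\eta\log(e/\eta),$$
and we take expectations. ∎

**Cost and error of a coupling.** Let
$$D(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle.$$
This function vanishes when $y=T(x)$. Its gradient is $(T(x)-y,\ T^{-1}(y)-x)$, and its Hessian is bounded. For a compactly supported pair $(X,Y)\sim\pi\in\Pi(\alpha,\beta)$, define
$$J(\pi)=\mathbb E\,D(X,Y)+\varepsilon\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta),$$
$$\operatorname{err}(\pi)=\big\|\mathbb E[Y|X]-T(X)\big\|_{L^2}+\big\|\mathbb E[X|Y]-T^{-1}(Y)\big\|_{L^2}.$$
The difference $D(x,y)-\frac12|x-y|^2$ is a function of $x$ plus a function of $y$. So $\hat\pi$ minimizes $J$ over $\Pi(\mu_n,\nu_n)$. Moreover, $\|\hat T_\varepsilon-T\|_{L^2(\mu_n)}\le\operatorname{err}(\hat\pi)$ by (1).

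**Lemma 2** (Moving the marginals). *Let $\alpha,\beta,\alpha',\beta'$ have compact support, and set $w=\mathsf W_2(\alpha,\alpha')+\mathsf W_2(\beta,\beta')$. For each $\pi\in\Pi(\alpha,\beta)$ there is $\pi'\in\Pi(\alpha',\beta')$ with*
$$J(\pi')\le J(\pi)+w\operatorname{err}(\pi)+Cw^2.$$
*If $\alpha'$ and $\beta'$ have densities, then also $\operatorname{err}(\pi)\le\operatorname{err}(\pi')+Cw$.*

*Proof.* Form a Markov chain $X'-X-Y-Y'$ in which $(X,Y)\sim\pi$, while $(X',X)$ and $(Y,Y')$ are optimal couplings of $(\alpha',\alpha)$ and $(\beta,\beta')$. Let $\pi'$ be the law of $(X',Y')$. The KL term does not increase, by data processing. Taylor's formula gives
$$D(X',Y')\le D(X,Y)+\langle T(X)-Y,X'-X\rangle+\langle T^{-1}(Y)-X,Y'-Y\rangle+C|X'-X|^2+C|Y'-Y|^2.$$
Take expectations. By the Markov property, we may replace $Y$ by $\mathbb E[Y|X]$ in the first inner product, and $X$ by $\mathbb E[X|Y]$ in the second. Cauchy–Schwarz then gives the first claim.

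If $\alpha'$ has a density, $X$ is a function of $X'$ by (F1), so $\mathbb E[Y|X]=\mathbb E[Y|X,X']=\mathbb E[Y|X']$. Therefore
$$\|\mathbb E[Y|X]-T(X)\|_{L^2}\le\|\mathbb E[Y'|X']-T(X')\|_{L^2}+\|Y-Y'\|_{L^2}+M\|X-X'\|_{L^2}.$$
The other half of $\operatorname{err}(\pi)$ is treated symmetrically. ∎

In the next two lemmas, $\rho$ is a smooth probability density on $\mathbb R^d$ supported in $B_{R+1}$, and $\sigma=T_\sharp\rho$. Constants do not depend on $\rho$. Write $H(\rho)=-\int\rho\log\rho$ and $L=\log\det\nabla^2\varphi$. A change of variables gives $H(\sigma)=H(\rho)+\int L\,d\rho$, so we can set
$$J_0:=\varepsilon\Big(H(\sigma)-\frac12\int L\,d\rho-\frac d2\log(2\pi\varepsilon)\Big)=\frac\varepsilon2\Big(H(\rho)+H(\sigma)-d\log(2\pi\varepsilon)\Big).\tag{4}$$

**Lemma 3** (The cost controls the error). *Every $\pi\in\Pi(\rho,\sigma)$ satisfies*
$$J(\pi)\ge J_0+c\operatorname{err}(\pi)^2-C\varepsilon^2.$$

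*Proof.* Let $Z(x)=\int e^{-D(x,y)/\varepsilon}dy$. We first show that, uniformly for $x$ in a bounded set,
$$\log Z(x)\le\tfrac d2\log(2\pi\varepsilon)+\tfrac12L(x)+C\varepsilon.\tag{5}$$
Substituting $y=T(x)+\sqrt\varepsilon z$ gives $Z(x)=\varepsilon^{d/2}\int e^{-Q_{\sqrt\varepsilon}(z)}dz$, where
$$Q_s(z)=\int_0^1(1-t)\big\langle z,\nabla^2\varphi^*(T(x)+tsz)\,z\big\rangle\,dt\ \ge\ \frac{|z|^2}{2M}.$$
The region $|z|>\varepsilon^{-1/2}$ contributes $O(\varepsilon)$ to the integral in $z$. The function $\Phi(s)=\int_{|z|\le\varepsilon^{-1/2}}e^{-Q_s(z)}dz$ is even, as the substitution $z\mapsto-z$ shows. For $|s|\le\sqrt\varepsilon$ we have $|sz|\le1$ in this integral. Hence $|\partial_sQ_s|\lesssim|z|^3$ and $|\partial_s^2Q_s|\lesssim|z|^4$, so $|\Phi''(s)|\lesssim1$. Thus
$$\Phi(\sqrt\varepsilon)\le\Phi(0)+C\varepsilon\le(2\pi)^{d/2}e^{L(x)/2}+C\varepsilon,$$
which proves (5) because $L\ge d\log m$.

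Now let $(X,Y)\sim\pi$, with $J(\pi)<\infty$. Define a bounded vector field and a family of probability densities by
$$\lambda(x)=\frac{\mathbb E[Y|X=x]-T(x)}M,\qquad q_x(y)=\frac{e^{-D(x+\lambda(x),\,y)/\varepsilon}}{Z(x+\lambda(x))}.$$
The divergence of $\pi$ from $\rho(x)q_x(y)$ is nonnegative, so $\mathrm{KL}(\pi\|\rho\otimes\sigma)\ge H(\sigma)+\mathbb E\log q_X(Y)$. Writing $\lambda=\lambda(X)$, this says
$$J(\pi)\ge\varepsilon H(\sigma)+\mathbb E\big[D(X,Y)-D(X+\lambda,Y)\big]-\varepsilon\,\mathbb E\log Z(X+\lambda).$$
By $M$-smoothness, the bracket is at least $\langle\lambda,Y-T(X)\rangle-\frac M2|\lambda|^2$, whose expectation is $\frac M2\mathbb E|\lambda|^2$. Using (5) and the fact that $L$ is locally Lipschitz,
$$J(\pi)\ge J_0+\tfrac M2\mathbb E|\lambda|^2-C\varepsilon\,\mathbb E|\lambda|-C\varepsilon^2\ \ge\ J_0+\tfrac M4\mathbb E|\lambda|^2-C\varepsilon^2.$$
This controls the first half of $\operatorname{err}(\pi)$. Exchanging $(\rho,\varphi)$ with $(\sigma,\varphi^*)$ leaves $J_0$ unchanged, by (4), and controls the second half. Average the two bounds. ∎

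**Lemma 4** (A coupling of small cost). *Some $\pi_\rho\in\Pi(\rho,\sigma)$ satisfies*
$$J(\pi_\rho)\le J_0+C\varepsilon^2(1+\mathcal I(\rho)).$$

*Proof.* Take the coupling from (F2), and let $K=\frac12\int|T(x)-x|^2d\rho$. The integral of $D-\frac12|x-y|^2$ is the same for all couplings of $\rho$ and $\sigma$. It equals $-K$, as the coupling induced by $T$ shows. Hence
$$J(\pi_\rho)=\varepsilon\Big(\int\log a\,d\rho+\int\log b\,d\sigma-\frac d2\log(2\pi\varepsilon)\Big)-K.\tag{6}$$

For $t\in[0,1]$, set
$$T_t=(1-t)\mathrm{Id}+tT,\qquad \rho_t=(T_t)_\sharp\rho,\qquad V_t=(T-\mathrm{Id})\circ T_t^{-1}.$$
Each $\rho_t$ is $C^1$ with compact support, and its gradient vanishes where $\rho_t$ does. Let $s_t=\nabla\log\rho_t$ on $\{\rho_t>0\}$. Differentiating $\rho_t(T_t)\det\nabla T_t=\rho$ gives
$$s_t\circ T_t=(\nabla T_t)^{-1}\big(\nabla\log\rho-\nabla\log\det\nabla T_t\big),\tag{7}$$
so $\mathcal I(\rho_t)\lesssim1+\mathcal I(\rho)$.

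For $\delta>0$, let $f_t=\log\big(\delta+N_{(1-t)\varepsilon}*(b\sigma)\big)$, with $f_1=\log(\delta+b\sigma)$. This function is continuous on $[0,1]\times\mathbb R^d$. For $t<1$, the heat equation gives $\partial_tf_t=-\frac\varepsilon2(\Delta f_t+|\nabla f_t|^2)$. Integrating the Laplacian by parts and completing the square,
$$
\begin{aligned}
\frac d{dt}\int f_t\,d\rho_t&=\int\Big(\big\langle\nabla f_t,V_t+\tfrac\varepsilon2s_t\big\rangle-\tfrac\varepsilon2|\nabla f_t|^2\Big)d\rho_t\\
&\le\frac1{2\varepsilon}\int\big|V_t+\tfrac\varepsilon2s_t\big|^2d\rho_t
=\frac K\varepsilon-\frac12\int\operatorname{div}V_t\,d\rho_t+\frac\varepsilon8\,\mathcal I(\rho_t).
\end{aligned}
$$
By Jacobi's formula, $\int\operatorname{div}V_t\,d\rho_t=\frac d{dt}\int\log\det\nabla T_t\,d\rho$, whose integral over $t\in[0,1]$ is $\int L\,d\rho$.

At the endpoints, $f_1\ge\log(b\sigma)$, and the marginal constraint gives $f_0=\log(\delta+1/a)$ on the support of $\rho$. Integrating in $t$ and letting $\delta\to0$ therefore yields
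$$\int\log a\,d\rho+\int\log b\,d\sigma-H(\sigma)\le\frac K\varepsilon-\frac12\int L\,d\rho+C\varepsilon(1+\mathcal I(\rho)).$$
Substitute this into (6). ∎

It remains to combine the four lemmas.

**Proof of Theorem 1.** Fix a smooth probability density $k$ supported in $B_1$ with $\mathcal I(k)<\infty$, for instance the normalized square of a bump function. For $0<r\le1$, let $k_r=r^{-d}k(\cdot/r)$, and take $\rho=\mu*k_r$ and $\sigma=T_\sharp\rho$. Put
$$B=\varepsilon^2(1+\mathcal I(\rho)),\qquad w=\mathsf W_2(\mu_n,\rho)+\mathsf W_2(\nu_n,\sigma).$$

*Error at the sample points.* Lemmas 3 and 4 give $\operatorname{err}(\pi_\rho)^2\lesssim B$. Move $\pi_\rho$ to the marginals $(\mu_n,\nu_n)$ by Lemma 2. Since $\hat\pi$ is optimal,
$$J(\hat\pi)\le J(\pi_\rho)+w\operatorname{err}(\pi_\rho)+Cw^2\le J_0+C(B+w^2).$$
Now move $\hat\pi$ to the marginals $(\rho,\sigma)$, obtaining $\hat\pi'$. Lemmas 3 and 2 give
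$$c\operatorname{err}(\hat\pi')^2\le J(\hat\pi')-J_0+C\varepsilon^2\le w\operatorname{err}(\hat\pi)+C(B+w^2).$$
Since $\operatorname{err}(\hat\pi)\le\operatorname{err}(\hat\pi')+Cw$, we get $\operatorname{err}(\hat\pi)^2\lesssim w\operatorname{err}(\hat\pi)+B+w^2$, and so $\operatorname{err}(\hat\pi)^2\lesssim B+w^2$. As $\mathsf W_2(\mu,\rho)\le r$ and $\mathsf W_2(\nu,\sigma)\le Mr$, this proves the deterministic bound
$$\|\hat T_\varepsilon-T\|^2_{L^2(\mu_n)}\lesssim\mathsf W_2^2(\mu_n,\mu)+\mathsf W_2^2(\nu_n,\nu)+r^2+\varepsilon^2\big(1+\mathcal I(\mu*k_r)\big).\tag{8}$$

*Choice of $r$.* For densities $f,g$ with $\mathcal I(f)<\infty$, Cauchy–Schwarz gives
$$|\nabla f*g|^2\le(f*g)\,\big((|\nabla f|^2/f)*g\big),$$
so $\mathcal I(f*g)\le\mathcal I(f)$. Thus $\mathcal I(\mu*k_r)\le\min\{r^{-2}\mathcal I(k),\,\mathcal I(\mu)\}$. The last two terms of (8) are therefore $\lesssim\varepsilon$ for $r=\sqrt\varepsilon$, and $\lesssim\varepsilon^2(1+\mathcal I(\mu))$ for $r=\varepsilon$.

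*Sampling.* Cover $B_R$ by $O(s^{-d})$ disjoint cubes $Q$ of side $s=n^{-1/(d+4)}$. Matching as much mass as possible within each cube, and then using Cauchy–Schwarz, gives
$$\mathbb E\,\mathsf W_2^2(\mu_n,\mu)\lesssim s^2+\sum_Q\mathbb E|\mu_n(Q)-\mu(Q)|\le s^2+\sum_Q\sqrt{\mu(Q)/n}\lesssim s^2+\sqrt{s^{-d}/n}\lesssim n^{-\frac2{d+4}}.$$
The same holds for $\nu$. Take expectations in (8) and apply Lemma 1. Its remainder satisfies $n^{-2/(d+2)}\log(en)\lesssim n^{-2/(d+4)}$, which proves (2). ∎
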